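\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\proof}{\noindent Proof:\ }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathbf{J}}
\numberwithin{equation}{section}

\title{Asymptotically Sharp Moore Bounds for Scalable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A network of radix $\Delta$ and fixed diameter $D$ has at most $(1+o(1))\Delta^D$ routers, and this Moore bound is known to be attained as $\Delta\to\infty$. The Swapped Dragonfly reaches only $4/27$ of it, but can be enlarged a cabinet at a time without moving a cable or increasing the diameter. This paper finds what such scaling has to cost. Four cases are solved. In each, $D\ge2$ is fixed, the radix tends to infinity, and loops and parallel links are allowed.
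\begin{itemize}
\item If a fixed rational fraction $s$ of the routers must form a network of diameter $D$ by themselves, the best fraction of the Moore bound is $1-\lambda^D$, where $\lambda\in(0,1)$ solves $s(1-\lambda^D)=(s+(1-s)\lambda)^D$.
\item If the network grows by equal cabinets and every stage is regular of diameter $D$, the best fraction tends to $1-(1-1/D)^D$ as the number of stages grows.
\item If $D\ge3$, each router has $M\to\infty$ links in its own cabinet and one to each of $K-1\ge1$ others, and every set of cabinets has diameter $D$, the largest network has $(D+o(1))KM^{D-1}$ routers. For $D=3$ this is three times the size of the Swapped Dragonfly.
\item If $D=3$ and the cabinets themselves must also grow through many regular stages, the factor three becomes $9/4$.
\end{itemize}
All four constructions come from one existence theorem. Divide the routers into a fixed number of equal classes, prescribe the proportions of links between classes, and give each pair of classes one set of classes through which to communicate. Then the bound obtained by counting walks is asymptotically attained. The constructions need a very large radix.
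\end{abstract}

\section{Introduction}

This paper asks how large an interconnection network of given radix and diameter can be if it is also required to scale. The question comes from Draper's Swapped Dragonfly \cite{Dra:swp,Dra:four}.

The Swapped Dragonfly $D3(K,M)$ consists of $K$ cabinets of $M^2$ routers. Router $(c,d,p)$ of cabinet $c$ is linked to every other $(c,d,p')$ and to every $(c',p,d)$. It therefore has $M$ links in its own cabinet and one link to each other cabinet. The radix is $\Delta=K+M-1$ and the diameter is three. Three of its properties motivate this paper.
\begin{enumerate}
\item Any set of cabinets is a Swapped Dragonfly in its own right. Cabinets can be added or removed without rewiring.
\item The cabinets scale too: $D3(K,L)$ lies inside $D3(K,M)$ when $L\le M$.
\item Each port permutes the routers. This is the basis of source-vector routing, and it makes every member of the family regular.
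\end{enumerate}

The size $KM^2$ is at most $(4/27+o(1))\Delta^3$. The Moore bound allows $(1+o(1))\Delta^D$ routers at diameter $D$; see \cite{MS}. Generalized polygons attain it for $D=2,3,5$ \cite{Del}, and Cames van Batenburg and Korsky \cite{CK} recently attained it for every fixed $D$. Those results supply one network at a time. Draper's objection to the Slim Fly, a design close to the Moore bound, is that it belongs to no linearly scalable family \cite{Dra:swp}. Jellyfish \cite{Jelly} and the expanders of \cite{DSV} grow by moving existing links. PolarFly \cite{PF} grows by replicating clusters of routers. These constructions leave open how much of the Moore bound scaling must give up.

Section 2 builds a lift in which many kinds of walks can be made to reach different destinations. Section 3 uses it to attain the counting bound for every fixed pattern of links. The theorem of \cite{CK} is the case of a single class. It is an input to the proof and is not reproved here. Sections 4, 5 and 6 choose patterns for the four cases of the abstract and prove matching upper bounds. Section 7 gives a conflict-free all-to-all exchange on the network of the third case. It is asymptotically optimal when the ports are divided so as to maximize the size.

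A \emph{network} is a symmetric matrix of nonnegative integers, indexed by routers, which counts links. Thus parallel links and loops are allowed. ($D3(K,M)$ has a loop at each $(c,d,d)$.) A row sum is a \emph{degree}, the largest degree is the \emph{radix}, and the network is \emph{regular} if all degrees are equal. ``Diameter $D$'' means diameter at most $D$. The all-ones vector and matrix are $\one$ and $\J$, and $W[U]$ is the principal submatrix of $W$ on $U$. In the constructions each link, including each loop, consists of two opposite \emph{arcs} $e$ and $\bar e$, so diagonal entries are even.

\section{The Lifted Network}

Let $T$ be a network on $\{1,\dots,t\}$ with even diagonal, and let $q$ be a prime. A system of \emph{weights} assigns an element $w_i^{uv}(e)\in\F_q$ to each arc $e$, each ordered pair $(u,v)$ of vertices and each position $1\le i\le k$. No relation between the weights of $e$ and $\bar e$ is required. The weight of a walk $e_1\cdots e_k$ from $u$ to $v$ is $\sum_i w_i^{uv}(e_i)$.

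Weights resemble the voltages used to build covering graphs \cite{GT}. However, a voltage belongs to an arc alone. A weight may also depend on where the walk starts, where it ends, and how far it has gone. The following lemma shows that this freedom costs nothing asymptotically.

\begin{lemma}\label{lem:lift}
Fix $k\ge2$, $t\ge1$ and $\eta>0$. There are positive integers $\delta,r,q_0$ with the following property. Let $q\ge q_0$ be prime and put $R=\delta q^r$. Take any $T$ and any weights as above, and any $\tau_0,\dots,\tau_k\in\F_q$. Then there is a network $G$, with $t$ classes of equal size $n\ge(1-\eta)qR^k$, and a permutation $\sigma$ of its routers preserving each class, such that:
\begin{enumerate}
\item Every router of class $u$ has exactly $RT_{uv}$ links to class $v$.
\item Any two routers can be ordered as $p,p'$, of classes $u,v$, so that the following holds for some $z\in\F_q$. If a $k$-hop walk of $T$ from $u$ to $v$ has weight $z$, then $G$ has a $k$-hop walk from $p$ to $p'$ through the same sequence of classes. If it has weight $z\mp\tau_j$, there is such a walk with one application of $\sigma^{\pm1}$ inserted after $j$ hops.
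\end{enumerate}
\end{lemma}

\proof
\emph{The base.} By \cite[Proposition 3.1]{CK} there are regular graphs of diameter $k$ and arbitrarily large degree $d$ with $(1+o(1))d^k$ vertices. Take a large one and add $k$ loops at each vertex. The result is a $\delta$-regular network $H$ with at least $(1-\eta)\delta^k$ vertices. For each unordered pair of vertices, equal vertices included, choose one walk from one of them to the other that consists of exactly $k$ distinct links. A shortest path padded with loops will do. Call the chosen walks \emph{routes}.

For each route $\gamma$, each ordered pair $(u,v)$ and each $0\le i\le k$, introduce a symbol $[\gamma,u,v,i]$. Let $S$ be the number of symbols and put
$$r=kS,\qquad \ell=kr+1,\qquad m=\ell-r.$$
Then $m\ge S$ and
\begin{equation}km=(k-1)\ell+1.\label{eq:dim}\end{equation}
Name $S$ of the coordinates of $\F_q^\ell$ by the symbols. The routers of $G$ are the triples $(u,a,x)$, where $u$ is a vertex of $T$, $a$ is a vertex of $H$ and $x\in\F_q^\ell$. The class is $u$. Each class has at least $(1-\eta)\delta^kq^{kr+1}=(1-\eta)qR^k$ routers.

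\emph{The links.} For each arc $e:u_1\to u_2$ of $T$ and each arc $f:a_1\to a_2$ of $H$ there will be a system $E(e,f)$ of $m$ linear equations in two vectors $x,y$. Each solution gives an arc from $(u_1,a_1,x)$ to $(u_2,a_2,y)$. The system $E(\bar e,\bar f)$ is always $E(e,f)$ with $x$ and $y$ exchanged, so the arcs pair up into links.

Suppose $f$ is the $i$th arc of a route $\gamma$. Let $(u,v)$ be any pair such that $u=u_1$ if $i=1$, and $v=u_2$ if $i=k$. Put the \emph{marked} equation
\begin{equation}y[\gamma,u,v,i]-x[\gamma,u,v,i-1]=w_i^{uv}(e)\label{eq:mark}\end{equation}
into $E(e,f)$, and put its exchanged form into $E(\bar e,\bar f)$. A route uses a link at most once, so a system has at most one marked equation for each triple $(\gamma,u,v)$. Hence it has at most $S$ marked equations, and no unknown occurs in two of them. Their left sides depend only on $(u_1,u_2,f)$.

Fill each system up to $m$ equations with homogeneous \emph{free} equations. Their coefficients are integers that also depend only on $(u_1,u_2,f)$. They are to be chosen so that the following two conditions hold.
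\begin{itemize}
\item[(i)] In every system the coefficient matrix of $y$ has rank $m$.
\item[(ii)] Let $\gamma=f_1\cdots f_k$ be a route and let $u_0,\dots,u_k$ be any classes. For $1\le j\le k$ write the system for $(u_{j-1},u_j,f_j)$ in the vectors $x_{j-1},x_j$. In these $km$ equations the coefficient matrix of the inner vectors $x_1,\dots,x_{k-1}$ has rank $(k-1)\ell$.
\end{itemize}
There are finitely many instances of these conditions, and they do not involve $q$, the weights or the number of links of $T$. It is enough to satisfy each instance separately over the rationals. For then each instance has a maximal minor which is a nonzero polynomial in the free coefficients. The product of these polynomials is nonzero at some integer point. If $q_0$ exceeds its absolute value there, all instances hold modulo every prime $q\ge q_0$.

For (i), the marked rows of the matrix are distinct unit vectors up to sign. Take further unit vectors as the free rows.

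\emph{Condition (ii).} The $k$ systems lie over distinct links of $H$, so their free equations can be chosen independently. Form a graph whose nodes are the scalar unknowns, with the entries of $x_j$ at \emph{level} $j$. Its edges are the marked equations. A node has at most one edge to the level above and at most one to the level below. So each component is a path, possibly a single node, that climbs through consecutive levels. Call it a \emph{chain}.

Exactly one chain runs from level $0$ to level $k$. To see this, note that the symbols on a chain share one triple $(\gamma',u,v)$, while their index changes by $\pm1$ at each step. A step between indices $i-1$ and $i$ lies over the $i$th link of $\gamma'$. The links of $\gamma$ are distinct, so the index never turns back. On a chain of $k$ steps it therefore runs from $0$ to $k$ or from $k$ to $0$. In the second case $\gamma$ is the reverse of $\gamma'$. The two routes then have the same ends, so they are equal and $f_1=\bar f_k$, which is impossible. In the first case $\gamma'=\gamma$, and the rule for $i=1$ and $i=k$ gives $(u,v)=(u_0,u_k)$. This chain does exist. Call it the \emph{long} chain.

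Call a chain \emph{floating} if it meets neither level $0$ nor level $k$. Compare the number of edges of a chain with its number of nodes at the inner levels $1,\dots,k-1$. The long chain has one edge more, a floating chain has one edge fewer, and on every other chain the numbers agree. So the number of marked equations plus the number of floating chains is $(k-1)\ell+1$. By (\ref{eq:dim}) there are exactly as many free equations as floating chains.

Let $F_j$ be the number of free equations in the first $j$ systems. Let $\Phi_j$ be the number of floating chains whose lowest node has level at most $j$. Thus $F_0=\Phi_0=0$ and $F_k=\Phi_{k-1}$. Every unnamed coordinate at an inner level is a floating chain by itself. So for $1\le j\le k-1$,
$$\Phi_{j-1}\le(j-1)\ell\le j(m-S)\le F_j\le jm\le j(\ell-S)\le\Phi_j.$$
The second inequality holds because $j(r+S)\le kr<\ell$, and the fifth because $r\ge S$.

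List the floating chains in order of lowest level, list the free equations in order of system, and match the two lists. A chain with lowest level $j$ has its position in $(\Phi_{j-1},\Phi_j]\subseteq(F_{j-1},F_{j+1}]$. It is therefore matched to an equation of system $j$ or $j+1$. Both systems involve $x_j$. Let the matched equation say that the lowest node of the chain is zero.

Now set $x_0$, $x_k$ and all right sides to zero. The unknowns are constant along each chain, and every chain contains a zero. So the inner vectors vanish. This proves that the instance of (ii) can be satisfied.

\emph{The walks.} By (i), each $x$ has $q^{\ell-m}=q^r$ solutions $y$ in each system. There are $\delta$ choices of $f$, so statement 1 holds.

Given two routers, order them as $p=(u,a,x_0)$ and $p'=(v,b,x_k)$ so that the route $\gamma=f_1\cdots f_k$ for $\{a,b\}$ goes from $a$ to $b$. Put
$$z=x_k[\gamma,u,v,k]-x_0[\gamma,u,v,0].$$
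A walk $e_1\cdots e_k$ from $u$ to $v$ yields a walk from $p$ to $p'$ if the systems $E(e_j,f_j)$ can be solved for the inner vectors. By (ii) the matrix has $km$ rows and rank $km-1$. Its rows therefore satisfy only one linear relation, up to a scalar. The rows of the long chain sum to zero, so this is the relation. Adding the equations (\ref{eq:mark}) along that chain shows that a solution exists exactly when $\sum_iw_i^{uv}(e_i)=z$.

Finally let $\tau\in\F_q^\ell$ have the entry $\tau_i$ at every symbol of index $i$, and zero elsewhere. Define $\sigma(u,a,x)=(u,a,x+\tau)$. Inserting $\sigma^{\pm1}$ after $j$ hops, for any $0\le j\le k$, changes only the right sides of the equations. The condition for a solution becomes $\sum_iw_i^{uv}(e_i)\pm\tau_j=z$.
\qed

\section{Networks with a Pattern}

A \emph{pattern} is a symmetric nonnegative real $t\times t$ matrix $W$ with a nonempty set of \emph{demands}. A demand is an unordered pair $\{u,v\}$ of classes, possibly with $u=v$, together with one set $U_{uv}$ of classes that contains $u$ and $v$. Each pair has at most one demand.

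A network with $t$ equal classes \emph{follows $W$ at scale $\Lambda$} if every router of class $u$ has at most $W_{uv}\Lambda$ links to class $v$. It \emph{meets the demands in $k$ hops} if, for each demand, every router of class $u$ reaches every router of class $v$ in at most $k$ hops without leaving the classes of $U_{uv}$. Put
$$\rho=\min_{\text{demands}}\ \bigl(W[U_{uv}]^k\bigr)_{uv}.$$

\begin{theorem}\label{thm:pattern}
Fix $k\ge2$ and a pattern with $\rho>0$. Let $\Lambda\to\infty$.
\begin{itemize}
\item[(a)] The largest class size of a network that follows $W$ at scale $\Lambda$ and meets the demands in $k$ hops is $(\rho+o(1))\Lambda^k$.
\item[(b)] There is a network that follows $W$ at scale $\Lambda$, has class size at least $((k+1)\rho-o(1))\Lambda^k$, and has a class-preserving permutation $\sigma$ with the following property. For each demand and either sign, every router of class $u$ reaches every router of class $v$, within $U_{uv}$, by $k$ hops with one application of $\sigma^{\pm1}$ inserted.
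\end{itemize}
If $W$ is rational, the networks in both parts can be chosen so that each router of class $u$ has exactly $W_{uv}\Lambda'$ links to class $v$. Here $\Lambda'\le\Lambda$ is a multiple of $k$ and $\Lambda'\sim\Lambda$.
\end{theorem}

\proof
Take a demand attaining the minimum. A router of class $u$ starts at most $\rho\Lambda^k+O(\Lambda^{k-1})$ permitted walks that end in class $v$. This is the upper bound in (a).

For the constructions, approximating from below allows us to assume that $W$ is rational. Fix a positive multiple $c$ of $k$ such that $cW$ has even integer entries. Fix $\eta>0$ and take $\delta,r$ from Lemma \ref{lem:lift}. For a large prime $q$ put $P=q$ in case (a), and $P=\lceil q/(k+1)\rceil$ in case (b). Let $L$ be the least multiple of $c$ with $\rho L^k\ge P$, and let $T=LW$. For each demand there are at least $P$ walks of $k$ hops from $u$ to $v$ in $T[U_{uv}]$.

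The weights are given by the path numbering of Ball and Larus \cite{BL}. Order the arcs of $T$. For an arc $e$ of $T[U_{uv}]$, let $w_i^{uv}(e)$ be the number of walks of $k-i+1$ hops in $T[U_{uv}]$ that go from the tail of $e$ to $v$ and whose first arc precedes $e$. Do this for both orders of each demanded pair, and set all other weights to zero. The weight of a permitted walk from $u$ to $v$ is then the number of permitted walks that precede it lexicographically. So each of $0,1,\dots,P-1$ is the weight of a permitted walk.

Apply Lemma \ref{lem:lift} with $\tau_j=jP$. In case (a) every $z\in\F_q$ is a weight, so the demands are met. In case (b) fix a sign. The numbers $w\pm jP$ with $0\le w<P$ and $0\le j\le k$ are $(k+1)P\ge q$ consecutive integers, so they represent every $z$. If the lemma orders the two routers the other way, use the opposite sign and reverse the walk.

Each router of class $u$ has exactly $W_{uv}\Lambda'$ links to class $v$, where $\Lambda'=LR$. Since $\rho L^k\sim P$, the class size is at least $(1-\eta-o(1))(q/P)\rho\Lambda'^k$. Choose the largest prime $q$ for which $\Lambda'\le\Lambda$. The number $\Lambda'$ is asymptotic to a constant times $q^{r+1/k}$, and the ratio of consecutive primes tends to one. Hence $\Lambda'\sim\Lambda$. Since $\eta$ is arbitrary, the theorem follows.
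\qed

The earlier result \cite{CK} is part (a) for $W=(1)$. The direct product of $T$ with a graph from \cite{CK} has the right pattern of links, but all walks of $T$ from $u$ to $v$ then lead to the same routers. The lift sends them to different routers. Part (b) does the same for the $k+1$ positions of $\sigma$. When $k$ is $2$, $3$ or $5$, the classical graphs of \cite{Del}, made regular, can serve as the base.

\section{The Two-Stage Network}

The weakest form of scaling is a single upgrade. A fraction $s$ of the routers is installed first and must already have diameter $D$. No regularity is assumed in this section.

\begin{theorem}\label{thm:two}
Fix $D\ge2$ and a rational $s$ with $0<s<1$. Let $\lambda\in(0,1)$ be the solution of
\begin{equation}s(1-\lambda^D)=\bigl(s+(1-s)\lambda\bigr)^D.\label{eq:lambda}\end{equation}
Consider networks of $N$ routers, radix at most $\Delta$ and diameter $D$ that contain a subnetwork of $sN$ routers and diameter $D$. As $\Delta\to\infty$, the largest $N$ is $(1-\lambda^D+o(1))\Delta^D$.
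\end{theorem}

\proof
On $[0,1]$ the left side of (\ref{eq:lambda}) decreases from $s$ to $0$ and the right side increases from $s^D$ to $1$. So $\lambda$ exists and is unique.

Choose $t$ so that $st$ is an integer, and let $U$ be the first $st$ classes. Let $Q$ be the matrix that averages a vector separately over $U$ and over its complement. Put
$$W=\lambda Q+(1-\lambda)\J/t.$$
The row sums are one. Both $Q$ and $\J/t$ are projections and their product is $\J/t$. Hence $W^D=\lambda^DQ+(1-\lambda^D)\J/t$. Every entry of $W[U]$ is $(s+(1-s)\lambda)/(st)$, so by (\ref{eq:lambda}) every entry of $W[U]^D$ is $(1-\lambda^D)/t$. Demand that pairs in $U$ communicate within $U$, and let all other pairs use every class. Then $\rho=(1-\lambda^D)/t$, and Theorem \ref{thm:pattern}(a) with $k=D$ and $\Lambda=\Delta$ gives the network.

For the upper bound, increase the diagonal of the network's matrix $A$ until all row sums are $\Delta$. Put $\varphi(x)=1+x+\dots+x^D$. Let $\mu\Delta$ be the largest eigenvalue of $A$ on $\one^\perp$, or zero if that eigenvalue is negative. The matrix $\varphi(A)-\J$ is nonnegative with row sums $\varphi(\Delta)-N$, so none of its eigenvalues exceeds that number. Therefore
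\begin{equation}N\le(1-\mu^D+o(1))\Delta^D.\label{eq:big}\end{equation}

Let $V$ be the routers of the subnetwork, and let $\alpha\Delta$ be the spectral radius of $A[V]$. Since $\varphi(A[V])\ge\J$ entrywise, $sN\le\varphi(\alpha\Delta)$. A unit vector supported on $V$ has a projection on $\one$ of squared length at most $s$. Applying this to the Perron vector of $A[V]$ gives $\alpha\le s+(1-s)\mu$. Therefore
\begin{equation}sN\le\bigl((s+(1-s)\mu)^D+o(1)\bigr)\Delta^D.\label{eq:small}\end{equation}
If $\mu\ge\lambda$, the bound follows from (\ref{eq:big}). If $\mu<\lambda$, it follows from (\ref{eq:small}) and (\ref{eq:lambda}).
\qed

The eigenvalue argument for (\ref{eq:big}) is that of Dinitz, Schapira and Shahaf \cite{DSS}, who showed that networks near the Moore bound are expanders. The theorem shows that one upgrade already puts the Moore bound out of reach. If the machine doubles, the best fraction is $8/9$ for $D=2$ and about $0.865$ for $D=3$.

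\section{The $K$-Stage Network}

A \emph{regular $K$-stage network} has $K$ cabinets of $n$ routers each. Stage $j$ is the network induced on the first $j$ cabinets. Every stage must have diameter $D$ and be regular, of some degree $\Delta_j$. By properties 1 and 3, $D3(K,M)$ is an example. Put
$$c_D=1-(1-1/D)^D.$$

\begin{theorem}\label{thm:grow}
Fix $D\ge2$ and $\epsilon>0$.
\begin{itemize}
\item[(a)] For every $K$ and every $\Delta$ sufficiently large in terms of $K$, $D$ and $\epsilon$, there is a regular $K$-stage network with $(1-\epsilon)\Delta\le\Delta_K\le\Delta$ in which every stage has $jn\ge(c_D-\epsilon)\Delta_j^D$ routers.
\item[(b)] If $K$ is sufficiently large in terms of $D$ and $\epsilon$, every regular $K$-stage network has $Kn\le(c_D+\epsilon)\Delta_K^D$.
\end{itemize}
\end{theorem}

\proof
(a) Put $d_j=j^{1/D}$ and $b_j=d_j-d_{j-1}$. Concavity gives $d_j/D\le jb_j\le d_j$. Define
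$$W_{ij}=b_{\max(i,j)}\quad(i\ne j),\qquad W_{jj}=d_j-(j-1)b_j.$$
All entries are positive. For $i\le j$, demand that cabinets $i$ and $j$ communicate within the first $j$ cabinets. Let $W_j$ be the submatrix on these cabinets. Each of its rows sums to $d_j$.

Let $\mathbf e_j$ be the last unit vector and put $\theta=d_j-jb_j$. Then $0\le\theta\le(1-1/D)d_j$ and $W_j\mathbf e_j=b_j\one+\theta\mathbf e_j$. So $\mathbf e_j-\one/j$ is multiplied by $\theta$ under $W_j$, and
$$W_j^D\mathbf e_j=\theta^D\mathbf e_j+\frac{d_j^D-\theta^D}{j}\,\one\ \ge\ c_D\one.$$
Hence $\rho\ge c_D$. Now replace $d_1,\dots,d_K$ by nearby rationals and define $W$ by the same formulas. The entries stay positive, the rows of $W_j$ still sum to $d_j$, and $\rho$ changes arbitrarily little. Apply Theorem \ref{thm:pattern}(a) with $k=D$ and $\Lambda=\Delta/d_K$. Stage $j$ is regular of degree $d_j\Lambda'$ and has $(\rho+o(1))j\Lambda'^D$ routers. This proves (a).

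(b) Put $\rho_j=jn/\Delta_j^D$. At stage $j\ge2$ every old router receives $\Delta_j-\Delta_{j-1}$ links from the new cabinet. The average degree inside the new cabinet is therefore $(1-\beta_j)\Delta_j$, where
$$\beta_j=(j-1)(1-\Delta_{j-1}/\Delta_j).$$
The Blakley--Roy inequality \cite{BR} says that a network with $n$ routers and average degree $a$ has at least $na^D$ walks of $D$ hops. Of the $n\Delta_j^D$ walks of $D$ hops that start in the new cabinet, at least $n(1-\beta_j)^D\Delta_j^D$ therefore never leave it. The remaining walks, with at most $nD\Delta_j^{D-1}$ shorter ones, must join $(j-1)n^2$ pairs of new and old routers. So
\begin{equation}\rho_j\le\frac{j}{j-1}\Bigl(1-(1-\beta_j)^D+O(1/\Delta_j)\Bigr),\label{eq:stage}\end{equation}
with a constant that depends only on $D$. In particular $\rho_j$ is bounded for $j\ge2$, and so $\Delta_j=\Omega(j^{1/D})$.

Let $j_0=\lceil\sqrt K\rceil$. Call a stage $j>j_0$ \emph{fast} if $\beta_j\ge(1+\epsilon/2)/D$. Since $\ln(j/(j-1))\le1/(j-1)$, a fast stage satisfies
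$$\frac{\rho_j}{\rho_{j-1}}=\frac{j}{j-1}\Bigl(1-\frac{\beta_j}{j-1}\Bigr)^D\le\frac{j}{j-1}\exp\Bigl(-\frac{1+\epsilon/2}{j-1}\Bigr)\le\Bigl(\frac{j-1}{j}\Bigr)^{\epsilon/2}.$$
If every stage after $j_0$ is fast, then $\rho_K\le\rho_{j_0}(j_0/K)^{\epsilon/2}$, which tends to zero as $K\to\infty$. Otherwise let $j>j_0$ be the last stage that is not fast. Then $\rho_K\le\rho_j$. The derivative of $1-(1-\beta)^D$ is at most $D$ on $[0,1]$, so (\ref{eq:stage}) gives $\rho_j\le c_D+\epsilon/2+O(j_0^{-1/D})$.
\qed

In the construction a late cabinet sends about $1/D$ of its links to the existing machine and keeps the rest inside. The proof of (b) explains this proportion. If the cabinet sends fewer, too many walks stay at home. If it sends more, the radix grows faster than the size justifies.

For $D=3$ the constant is $19/27$, against $4/27$ for the Swapped Dragonfly. For every $D$ it exceeds $1-1/e$.

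\section{The Swapped Network $SW(K,M)$}

Property 1 asks for more than growth in a fixed order. Call a network \emph{$(K,M)$-modular} if it has $K\ge2$ cabinets of equal size, each router has at most $M$ links in its own cabinet and at most one link to each other cabinet, and every nonempty set of cabinets induces a network of diameter $D$. The network $D3(K,M)$ is $(K,M)$-modular with $D=3$.

\begin{theorem}\label{thm:mod}
Fix $D\ge3$. As $M\to\infty$, the largest $(K,M)$-modular network has $(D+o(1))KM^{D-1}$ routers, uniformly in $K$. One cabinet design serves for all $K$. The largest modular network with $K+M-1\le\Delta$ has $((1-1/D)^{D-1}+o(1))\Delta^D$ routers.
\end{theorem}

\proof
Consider two cabinets. A walk from one to the other has at least one hop between cabinets. A router starts at most $\sum_{i\le D}((M+1)^i-M^i)=DM^{D-1}+O(M^{D-2})$ such walks of at most $D$ hops. This bounds the size of a cabinet.

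Apply Theorem \ref{thm:pattern}(b) with $W=(1)$, $k=D-1$ and $\Lambda=M-2$. It gives a permutation $\sigma$ and a regular network $C$ of degree $M_0\le M-2$ with at least $(D-o(1))M^{D-1}$ routers. Here $M_0\sim M$ and $k$ divides $M_0$. The network $SW(K,M)$ has routers $(c,x)$, with $0\le c<K$ and $x$ in $C$. Its local and global links are
$$\begin{array}{lcll}
(c,x)&\stackrel{l}{\longleftrightarrow}&(c,y)&\text{for each link $xy$ of $C$, and}\\
(c,x)&\stackrel{g}{\longleftrightarrow}&(c',\sigma x)&\text{for all } c\le c'.
\end{array}$$
A router has $M_0+2$ links in its own cabinet and one to each other cabinet. If $c\le c'$, then $(c,x)$ reaches $(c',y)$ by $D-1$ local hops and one global hop. The walk uses only cabinets $c$ and $c'$. So the network is modular. The last statement follows by maximizing $DKM^{D-1}$, which gives $K\sim\Delta/D$.
\qed

Property 2 can be imposed as well. Cut each cabinet into $t$ layers of $n$ routers. Call the network \emph{$t$-layered} if two conditions hold. First, the links between any two cabinets match corresponding layers perfectly. Second, for each $j$ the first $j$ layers induce a $(K,M_j)$-modular network in which every router has exactly $M_j$ links in its own cabinet.

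\begin{theorem}\label{thm:layer}
Let $D=3$ and $\epsilon>0$. For every $t$, every sufficiently large $M$ and every $K\ge2$, there is a $t$-layered network with $(1-\epsilon)M\le M_t\le M$ and $jn\ge(9/4-\epsilon)M_j^2$ for all $j$. If $t$ is sufficiently large in terms of $\epsilon$, every $t$-layered network has $tn\le(9/4+\epsilon)M_t^2$.
\end{theorem}

\proof
Take the pattern of Theorem \ref{thm:grow}(a) for $t$ stages and diameter two. Apply Theorem \ref{thm:pattern}(b) with $k=2$ and $\Lambda=(M-2)/d_t$. Use the result as the network $C$ of Theorem \ref{thm:mod}, with the classes as layers. The permutation $\sigma$ preserves the layers, and $M_j=d_j\Lambda'+2$. The constant obtained is $3c_2=9/4$.

For the upper bound, consider the first $j$ layers of two cabinets. For a router $x$ in layer $j$ of the first cabinet, let $a(x)$ be its degree within that layer of that cabinet. Let $a'(x)$ be the corresponding degree of its partner in the second cabinet. As before, both have average $(1-\beta_j)M_j$, where $\beta_j=(j-1)(1-M_{j-1}/M_j)$.

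There are $3nM_j^2$ walks from this layer that have three hops, exactly one of them between the cabinets. The number that stay in layer $j$ throughout is
$$\sum_x\bigl(a(x)^2+a(x)a'(x)+a'(x)^2\bigr)\ge\frac34\sum_x\bigl(a(x)+a'(x)\bigr)^2\ge3n(1-\beta_j)^2M_j^2.$$
Only $O(nM_j)$ other walks of at most three hops end in the second cabinet. Every $x$ must reach the $(j-1)n$ routers in the earlier layers of that cabinet. So $\rho_j=jn/(3M_j^2)$ satisfies (\ref{eq:stage}) with exponent two and with $M_j$ in place of $\Delta_j$. The rest of the proof of Theorem \ref{thm:grow}(b) applies unchanged and gives $\rho_t\le3/4+\epsilon/3$.
\qed

Joining copies of a graph by permutations is the star product of Bermond, Delorme and Farhi \cite{BDF}. For $D=2$ their method already gives the constant of Theorem \ref{thm:mod}: take a Paley graph for $C$, and multiplication by a nonresidue for $\sigma$. For larger $D$, the identity permutation and a graph from \cite{CK} give only $(1+o(1))KM^{D-1}$ routers, because all $D$ positions of the global hop lead to the same place. The Swapped Dragonfly owes its size to the $lgl$ paths alone. In $SW(K,M)$ the paths $gll$, $lgl$ and $llg$ each reach about a third of the routers. PolarStar \cite{PS}, a diameter three star product designed without the modular requirement, reaches $8/27$ of the Moore bound.

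The table collects the limiting fractions of the Moore bound.
$$\begin{array}{lccc}
\text{requirement}&D=2&D=3&D\to\infty\\[.05in]
\text{none \cite{CK}}&1&1&1\\
\text{two stages, } s=1/2&8/9&0.865\ldots&2\sqrt2-2\\
\text{many regular stages}&3/4&19/27&1-1/e\\
\text{modular}&1/2&4/9&1/e\\
\text{modular with many layers}&&1/3&\\[.05in]
\text{attained by } D3(K,M)&&4/27&
\end{array}$$

\section{All-to-All on $SW(K,M)$}

The larger size is compatible with property 3. In an all-to-all exchange every router has a distinct packet for every other router. Packets are forwarded unchanged, and an arc carries one packet per time step. Put $k=D-1$ and $K=M_0/k$. This is asymptotically the division of ports that maximizes the size.

\begin{theorem}\label{thm:a2a}
For fixed $D\ge3$ and $K=M_0/k$, the network $SW(K,M)$ performs an all-to-all exchange in $M_0^k$ rounds of $D$ hops, free of link conflicts. As $M\to\infty$ the time is $(D+o(1))N/\Delta$, where $N$ is the size and $\Delta$ the radix. No network of the same size and radix is asymptotically faster.
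\end{theorem}

\proof
By K\"onig's theorem the arcs of the regular network $C$ split into $M_0$ permutations. Label these local ports by $\mathbb Z_k\times\mathbb Z_K$. Global port $g\in\mathbb Z_K$ leads from cabinet $c$ to cabinet $c'=c+g\bmod K$. It applies $\sigma$ if $c\le c'$, and $\sigma^{-1}$ otherwise. Every port permutes the routers, and different ports use different arcs.

A source-vector is a sequence of $D$ ports of which exactly one is global. By Theorem \ref{thm:pattern}(b), every packet can be assigned a source-vector that delivers it. Packets with the same source receive different vectors.

Number the hops $0,\dots,k$. There is one round for each $\xi\in\mathbb Z_k^D$ with $\sum_i\xi_i=0$ and each $\alpha\in\mathbb Z_K^D$ with $\alpha_0=0$. This makes $k^kK^k=M_0^k$ rounds. A round contains one vector for each pair $(j,g)$ with $0\le j\le k$ and $g\in\mathbb Z_K$. At hop $i$ this vector uses
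$$\text{global port }\alpha_i+g\ \text{ if } i=j,\qquad\text{local port }(\xi_i+\langle j-i\rangle,\ \alpha_i+g)\ \text{ if } i\ne j.$$
Here $\langle j-i\rangle\in\{1,\dots,k\}$ is the residue of $j-i$ modulo $D$.

A source-vector determines $j$, $g$, $\alpha$ and every $\xi_i$ with $i\ne j$. The zero sum then determines $\xi_j$. So each vector occurs in exactly one round. At each hop the vectors of a round use distinct ports. Packets with the same vector stay at distinct routers because ports are permutations. Hence there are no conflicts.

Since $N\sim DKM_0^k$ and $\Delta\sim DK$, the time is $DM_0^k\sim DN/\Delta$. In any network of this size and radix, only $O(\Delta^{D-1})=o(N)$ routers lie within $D-1$ hops of a given router. An exchange therefore needs $(D-o(1))N^2$ packet hops. At most $N\Delta$ occur in one step.
\qed

The rounds adapt the disagreeable arrays of \cite{Dra:four} to vectors whose global hop may come at any position. Scheduling an exchange through a factorization into permutations is also the method of Dougherty and Faber \cite{DF}.

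\section{Conclusion}

For a fixed diameter and a fixed pattern of links, counting walks gives the asymptotically correct size of the largest network. Four sharp bounds follow as the radix tends to infinity:
\begin{enumerate}
\item One upgrade from a rational fraction $s$ leaves $1-\lambda^D$ of the Moore bound, with $\lambda$ given by (\ref{eq:lambda}).
\item Growth by equal cabinets through many regular stages leaves $1-(1-1/D)^D$ of it.
\item For $D\ge3$ and $M\to\infty$, the largest $(K,M)$-modular network has $(D+o(1))KM^{D-1}$ routers.
\item For $D=3$ and many layers, the constant in Result 3 is $9/4$.
\end{enumerate}

The upper bounds in Results 2 and 4 use regularity. If the stages may be irregular and their number is even, Theorems \ref{thm:two} and \ref{thm:grow} place the constant of Result 2 between $19/27$ and $0.866$ for $D=3$. Its exact value is not determined here.

The lift needs a radix far beyond that of any real router, and it does not provide the completely connected drawers of a Dragonfly. The results therefore identify the limits of scalable design but do not supply a machine to build. The natural next problem is a diameter three modular cabinet of about $3M^2$ routers for practical values of $M$.

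\end{document}
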